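# On the optimal dividend problem with a cumulative ceiling for a spectrally positive Lévy process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company whose surplus before dividends is a spectrally positive Lévy process with positive mean may distribute an amount $\alpha$ per unit of time. In the usual bounded-rate problem, unused allowance is lost. Here it is carried forward as arrears. Let $q$ be the discount rate and $R$ the adjustment coefficient. If $\alpha\le q/R$, we show that carrying forward is worthless to a company that starts without arrears. If $\alpha>q/R$, it is strictly valuable, and for every Lévy measure an optimal strategy is given by a threshold that is a nondecreasing Lipschitz function of the arrears. Without initial arrears, the values $C$ and $V$ with and without carry-forward satisfy $V\le C\le 2V-qV^2/\alpha$. These bounds are sharp over the class of models, so carry-forward can almost double the value but cannot do more.

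**Keywords:** Dual model, Dividend arrears, Threshold strategy, Dynamic fuel constraint, Spectrally positive Lévy process, Stochastic control.

## 1. Introduction

The dual risk model describes a company with steady expenses and occasional gains, and its dividend problem has been studied in many forms. Avanzi, Gerber and Shiu (2007) computed the value of barrier strategies. Bayraktar, Kyprianou and Yamazaki (2013) proved that a barrier is optimal for every spectrally positive Lévy process with finite mean. A barrier makes ruin certain, and for this reason Yin, Wen and Zhao (2014) bounded the dividend rate by a constant $\alpha$, as Jeanblanc-Picqué and Shiryaev (1995) and Asmussen and Taksar (1997) had done for Brownian motion. They showed that a threshold strategy is optimal whatever the Lévy measure. Pérez and Yamazaki (2017) added capital injections, and Junca, Moreno-Franco, Pérez and Yamazaki (2019) added a constraint on the ruin time. For diffusion models, Renaud and Simard (2021) and Guérin, Mata, Renaud and Roch (2026) let the bound depend on the surplus.

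In these bounded-rate models, allowance that is not used at once is forfeited. The reason given by Yin et al. (2014) for the ceiling does not require this. If $\alpha$ is below the mean income, survival already has positive probability when the *accumulated* dividends satisfy $L_t\le\alpha t$. The two constraints differ as non-cumulative and cumulative preferred shares do, since under the second a missed dividend may be paid later. We ask how a company should use this right and how much the right can be worth. To our knowledge, neither question has been studied, even for Brownian motion.

The closest earlier work concerns finite-fuel control. Karatzas (1985) showed that the optimal monotone follower uses the unconstrained policy until the fuel runs out. Bank (2005) extended this to a fuel supply that grows with time, and Chiarolla, Ferrari and Riedel (2013) treated several firms sharing such a supply. These results rest on convexity, which the possibility of ruin destroys. Our value function need not be concave in the direction of the control (Remark 4.1), and our optimal boundary need not be the unconstrained one (Remark 4.2). We use a coupling argument instead. It gives the form of the optimal strategy and explicit bounds on its boundary, though not a closed formula. The sharp bound on the value comes from a separate argument based on the Wiener–Hopf factorization.

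Section 2 states the problem and recalls the bounded-rate solution. Section 3 constructs thresholds that depend on the arrears and proves a monotonicity property of the value function. Section 4 contains the main results.

## 2. The model and the problem with carry-forward

Let $X$ be a spectrally positive Lévy process whose paths are not monotone, with its usual augmented filtration. We write $P_x,E_x$ when $X_0=x$, and omit the subscript when it is zero or clear from the context. The Laplace exponent and the generator are
$$\Psi(\lambda)=\log Ee^{-\lambda X_1}=c\lambda+\tfrac12\sigma^2\lambda^2+\int_0^\infty(e^{-\lambda z}-1+\lambda z\mathbf 1_{\{z<1\}})\Pi(dz),$$
$$\mathcal Ag(x)=\tfrac12\sigma^2g''(x)-cg'(x)+\int_0^\infty[g(x+z)-g(x)-g'(x)z\mathbf 1_{\{z<1\}}]\Pi(dz).$$
We assume throughout that $\mu=EX_1\in(0,\infty]$. If $X$ has bounded variation, its drift is denoted by $-c_0<0$.

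Let $\Phi(q)$ be the largest root of $\Psi=q$, and put $R=\Phi(0)>0$. For $T=\inf\{t:X_t\le0\}$ we have $E_xe^{-qT}=e^{-\Phi(q)x}$ and $P_x(T<\infty)=e^{-Rx}$. A term discounted to an infinite time is read as zero. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\Psi-q)$. We put $Z^{(q)}(x)=1+q\int_0^xW^{(q)}(z)dz$. For these and the other standard fluctuation identities used below, see Kyprianou (2006, Chapters 6 and 8).

Fix a discount rate $q>0$ and a ceiling $\alpha>0$. Let $\theta$ be the positive root of $\Psi(\theta)+\alpha\theta=q$, and put $\kappa=\alpha\theta/q$. By convexity of $\Psi$,
$$\kappa>1\iff\theta<R\iff\alpha>q/R.$$

Let $V(x)$ be the maximal expected present value of dividends until ruin when the dividend rate must lie in $[0,\alpha]$. Paying at rate $\alpha$ until ruin yields
$$V_0(x)=\frac\alpha q(1-e^{-\theta x}).$$
For $\kappa>1$, Yin et al. (2014, Theorem 4.1) show that it is optimal to pay at rate $\alpha$ above a level $b^*>0$ and to pay nothing below it. Their formulas give, for $x\ge0$,
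$$V'(x)=e^{\theta(b^*-x)}\Big(1+\alpha\theta\int_0^{b^*-x}e^{-\theta z}W^{(q)}(z)dz\Big),\qquad V(x)=\frac\alpha qZ^{(q)}(b^*-x)-\frac{V'(x)}\theta,\tag{2.1}$$
with $V(0)=0$. On $(0,\infty)$,
$$(\mathcal A-q)V=-\alpha f,\qquad f(x)=(1-e^{-\theta(x-b^*)})^+.\tag{2.2}$$
Thus $V$ is concave, $V'$ is Lipschitz, $V'>1$ below $b^*$ and $V'<1$ above it. Also $V'(0)=\kappa Z^{(q)}(b^*)$ and $b^*<V(b^*)<\alpha/q$.

With no ceiling and $\mu<\infty$, the optimal barrier $a^*$ solves $\int_0^{a^*}Z^{(q)}(z)dz=\mu/q$. The maximal value $V_\infty$ then satisfies $V_\infty'(x)=Z^{(q)}(a^*-x)$ (Bayraktar et al. 2013, Theorem 2.1).

We now allow carry-forward. Let $x\ge0$ be the initial surplus and $y\ge0$ the initial arrears. A strategy is a nondecreasing, right-continuous, adapted process $L$ with $L_{0-}=0$. The surplus, the arrears and the ruin time are
$$U_t=X_t-L_t,\qquad Y_t=y+\alpha t-L_t,\qquad\tau=\inf\{t\ge0:U_t\le0\}.$$
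The strategy is *admissible* if $Y\ge0$, $L$ is constant after $\tau$, and $U_\tau=0$ on $\{\tau<\infty\}$. Arrears earn no interest and are lost at ruin. The problem is to find
$$C(x,y)=\sup_{L\text{ admissible}}J(L),\qquad J(L)=E_x\int_{[0,\infty)}e^{-qt}dL_t,\tag{2.3}$$
and a strategy that attains it. The worth of carry-forward is $C(x,0)-V(x)$.

A company can copy any company with less surplus and smaller arrears, so $C$ is nondecreasing in each variable. Moreover $C(0,y)=0$ and, for $l\ge0$,
$$V(x)\le C(x,y)\le y+\frac\alpha q,\qquad C(x+l,y+l)\ge l+C(x,y).\tag{2.4}$$
When $y=0$ we have $L_t\le\alpha(t\wedge T)$, and therefore
$$C(x,0)\le N(x):=\frac\alpha q(1-e^{-\Phi(q)x}).\tag{2.5}$$

## 3. Threshold strategies with arrears

Let $\beta:[0,\infty)\to(0,\infty)$ be nondecreasing and Lipschitz. The *threshold strategy with curve* $\beta$ pays as little as possible, subject to the rule that $U_t\le\beta(Y_t)$ whenever $Y_t>0$. So the surplus can stay above the curve only when the arrears have been cleared, and dividends then flow at rate $\alpha$. To make this precise, let
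$$F_t=\{\ell\in[0,y+\alpha t]:X_t-\ell\le\beta(y+\alpha t-\ell)\}\cup\{y+\alpha t\}.$$

**Theorem 3.1.** *There is a pathwise least nondecreasing right-continuous process $L$ with $L_t\in F_t$ for all $t$. Stopped at ruin, it is an admissible strategy $L^\beta$, and almost surely:*

(i) *payments are made only in the set $\{(x,y):x\ge\beta(y)\}$. That is, the continuous part of $dL^\beta$ is carried by the times at which $(U,Y)$ is in this set, and each lump sum moves the state along a segment contained in it;*

(ii) *the set $\{t<\tau:Y_t>0,\ U_t\ge\beta(Y_t)\}$ has Lebesgue measure zero.*

**Proof.** On the grid $\{k2^{-n}:k\ge0\}$, choose successively the least element of $F_t$ that is not below the previous choice. This is the least nondecreasing selection on the grid, so it increases with $n$. Let $\ell_t$ be its limit at dyadic $t$, and put $L_t=\inf\{\ell_u:u>t\text{ dyadic}\}$. The condition $\ell\in F_t$ is closed in $(t,X_t,\ell)$, so $L_t\in F_t$. The process $L$ is adapted and lies below every right-continuous nondecreasing selection.

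Suppose that $\ell\in[L_{t-},L_t]$ and $X_t-\ell<\beta(y+\alpha t-\ell)$. Then $\ell\in F_u$ for $u$ in some interval $[t,t+\delta)$, and minimality forces $L=\ell$ there. This gives (i). Since $\beta>0$ and $X$ has no negative jumps, it also gives admissibility.

For (ii), consider $t$ with $Y_t>0$ and $U_t=\beta(Y_t)$. We use the small-time behavior of $X$ (Sato 1999, Theorems 43.20 and 47.1) together with Fubini's theorem.

If $X$ has unbounded variation, then $\limsup_{u\downarrow t}(X_u-X_t)/(u-t)=\infty$ for almost every $t$. But for $u$ slightly larger than our $t$,
$$X_u-X_t\le L_u-L_t+\beta(Y_u)-\beta(Y_t).$$
The right side is $O(u-t)$ whenever $L$ is differentiable at $t$. Such times $t$ therefore form a null set.

If $X$ has bounded variation, its right derivative is $-c_0$ at almost every $t$. In that case $X_u-L_t<\beta(y+\alpha u-L_t)$ on some interval $(t,t+\delta)$. By minimality $L$ is constant there, and $U_u<\beta(Y_u)$. Thus $t$ is isolated from the right in the set in (ii), and there are only countably many such points. $\square$

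For the rest of this section we assume $\kappa>1$.

**Lemma 3.1.** *For $x,y,a,s\ge0$,*
$$C(x,y+s)\le C(x,y)+s,\qquad C(x,y+s)\le e^{qs/\alpha}C(x,y),\tag{3.1}$$
*and $C(x+a,y)\le C(x,y)+C(a,y)$. In particular, $C$ is locally Lipschitz.*

**Proof.** Let $L$ be admissible for $(x,y+s)$, and put $\tilde L_t=L_t\wedge(y+\alpha t)$. The stream $\tilde L_{t\wedge\tau}$ is admissible for $(x,y)$ and is at least $L_t-s$. This proves the first inequality.

Since $\tilde L_{t+s/\alpha}\ge L_t$, the unstopped stream $\tilde L$ has expected present value at least $e^{-qs/\alpha}J(L)$. A company starting from $(x,y)$ can follow it until $\tau$, when it holds the surplus $z=L_\tau-\tilde L_\tau$. The rest of $\tilde L$ pays out $z$ at rate $\alpha$, which is worth $(\alpha/q)(1-e^{-qz/\alpha})$. The company can obtain $V_0(z)$ instead, and this is at least as much because $\theta>q/\alpha$. The second inequality follows.

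Now let $L$ be admissible for $(x+a,y)$, and let $\zeta$ be the first time that $U\le a$. Split any lump sum at $\zeta$ at the point where the surplus equals $a$. The payments up to that point are admissible for $(x,y)$. Given $\mathcal F_\zeta$, the remaining ones have present value at most $e^{-q\zeta}C(a,y+\alpha\zeta)\le C(a,y)$. This proves the third inequality. The Lipschitz property follows because $C(a,y)\le e^{qy/\alpha}N(a)$. $\square$

We shall use dynamic programming in the following form. Let $\zeta\le\tau$ be a stopping time and let $\Lambda\in[L_{\zeta-},L_\zeta]$ be $\mathcal F_\zeta$-measurable, with $\Lambda=L_\infty$ on $\{\zeta=\infty\}$. Then
$$J(L)\le E_x\Big[\int_{[0,\infty)}e^{-qt}d(L_t\wedge\Lambda)+e^{-q\zeta}C(X_\zeta-\Lambda,\,y+\alpha\zeta-\Lambda)\Big]\le C(x,y).\tag{3.2}$$
The first inequality follows by conditioning on $\mathcal F_\zeta$. For the second, round the state at $\zeta$ down to a fine grid, continue with a nearly optimal strategy for that grid point, and use the continuity of $C$.

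The advantage of retaining an amount $l$ that could be paid now is
$$G_l(x,y)=C(x+l,y+l)-C(x,y)-l.$$
By (2.4), it is nonnegative and nondecreasing in $l$. Put
$$K=\frac1{R\,(V(b^*)-b^*)}.\tag{3.3}$$

**Lemma 3.2.** *For $a,l,y,s\ge0$,*
$$G_l(a,y)\le e^{-Ra}G_l(0,y),\qquad G_l(0,y)\le G_l(0,y+s)\le e^{RKs}G_l(0,y).$$

**Proof.** Let $L$ be admissible for $(a+l,y+l)$, and write its surplus as $X+l-L$ with $X_0=a$. Apply (3.2) with $\zeta=T\wedge\inf\{t:L_t\ge l\}$ and $\Lambda=L_\zeta\wedge l$, and put $l'=(l-L_T)^+$. On $\{\zeta<\infty\}$ there are two cases. If $\Lambda=l$, the state reached is $(X_\zeta,y+\alpha\zeta)$. Otherwise $\zeta=T$ and the state is $(l',y+l'+\alpha T)$.

Applied to the strategy that pays nothing, (3.2) also gives $E_a[e^{-q\zeta}C(X_\zeta,y+\alpha\zeta)]\le C(a,y)$. Hence
$$l+G_l(a,y)\le\sup_LE_a\Big[\int_{[0,T]}e^{-qt}d(L_t\wedge l)+e^{-qT}C(l',y+l'+\alpha T)\Big].\tag{3.4}$$
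By (3.1), the last term is at most $C(l',y+l')\le l'+G_l(0,y)$. So the bracket is at most $l+G_l(0,y)\mathbf 1_{\{T<\infty\}}$, and the first claim follows.

The function $G_l(0,y)=C(l,y+l)-l$ is nondecreasing and Lipschitz in $y$. By (3.1), its derivative is at most $\min\{1,(q/\alpha)C(l,y+l)\}$. If $l\ge b^*$, then $G_l(0,y)\ge G_{b^*}(0,y)\ge V(b^*)-b^*$. If $l<b^*$, concavity of $V$ gives $C(l,y+l)\ge lV(b^*)/b^*$, whence
$$G_l(0,y)\ge\frac{V(b^*)-b^*}{V(b^*)}\,C(l,y+l)\ge(V(b^*)-b^*)\,\frac q\alpha\,C(l,y+l).$$
In both cases $\partial_yG_l(0,y)\le RK\,G_l(0,y)$ almost everywhere, which proves the second claim. $\square$

**Theorem 3.2.** *Suppose that $\kappa>1$. Let $x,y,l\ge0$, $s\ge-y$ and $a\ge Ks^+$. Then*
$$G_l(x+a,y+s)\le G_l(x,y).$$

**Proof.** For $x=0$ this follows from Lemma 3.2. We reduce the general case to it by an exchange of controls, a device familiar from proofs of submodularity in the control of queues.

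Consider four companies driven by the same increments of $X$, with initial states
$$S^1=(x+a+l,\,y+s+l),\quad S^2=(x,y),\quad S^3=(x+a,\,y+s),\quad S^4=(x+l,\,y+l).$$
We must prove that $C(S^1)+C(S^2)\le C(S^3)+C(S^4)$.

Let $L^1$ and $L^2$ be admissible for companies 1 and 2. Company 3 will copy company 2 as far as its allowance permits, and company 4 will pay the shortfall in addition to copying company 1. The shortfall is
$$O_t=\sup_{u\le t}(L^2_u-y-s-\alpha u)^+\in[0,s^-].$$
For $u\le t$ we have $0\le O_t-O_u\le L^2_t-L^2_u$. Therefore
$$L^3=L^2-O,\qquad L^4=L^1+O$$
are nondecreasing, and $L^3+L^4=L^1+L^2$.

Let $(U_t,Y_t)$ be the state of company 2. At time $t$ the four states have their initial form, with $(x,y)$ replaced by $(U_t,Y_t)$ and $a,s,l$ replaced by
$$a_t=a+O_t,\qquad s_t=s+O_t,\qquad l_t=l+L^3_t-L^1_t.$$
The definition of $O$ gives $Y_t+s_t\ge0$. Also $a_t\ge Ks_t^+$, because $O=0$ if $s\ge0$, and $s_t\le0$ if $s<0$.

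Let $\zeta$ be the first time that $U_t=0$ or $l_t\le0$. No company is ruined before $\zeta$. At $\zeta$, replace $L^1_\zeta$ by
$$\Lambda=L^1_\zeta\wedge(l+L^3_\zeta)\in[L^1_{\zeta-},L^1_\zeta],$$
for company 1 and in the definition of $L^4$. Then $l_\zeta\ge0$, and all four streams are admissible up to and including $\zeta$.

If $l_\zeta=0$, companies 3 and 4 are in the states of companies 1 and 2. If $U_\zeta=0$, the case $x=0$ applies. So on $\{\zeta<\infty\}$,
$$C(S^1_\zeta)+C(S^2_\zeta)\le C(S^3_\zeta)+C(S^4_\zeta).$$
Apply the first inequality of (3.2) to companies 1 and 2, and the second to companies 3 and 4. This gives $J(L^1)+J(L^2)\le C(S^3)+C(S^4)$. Taking suprema completes the proof. $\square$

Define
$$m(x,y)=\liminf_{l\downarrow0}\frac{G_l(x,y)}l,\qquad\beta^*(y)=\inf\{x\ge0:m(x,y)=0\}.\tag{3.5}$$
Since $C$ is locally Lipschitz,
$$G_l(x,y)=\int_0^lm(x+u,y+u)\,du.\tag{3.6}$$
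By Theorem 3.2, $m$ is nonincreasing in $x$ and nondecreasing in $y$, and $m(x+Ks,y+s)\le m(x,y)$ for $s\ge0$. Hence $m(x,y)>0$ for $x<\beta^*(y)$, $m(x,y)=0$ for $x>\beta^*(y)$, and
$$\beta^*(y)\le\beta^*(y+s)\le\beta^*(y)+Ks,\qquad s\ge0.\tag{3.7}$$

## 4. Optimal dividend strategy and the value of carry-forward

Put $\mathcal G=\mathcal A+\alpha\partial_y-q$ and $D=\partial_x+\partial_y$. Let $F$ be a $C^2$ function which, with its first two derivatives, is bounded on each strip $[0,\infty)\times[0,n]$. For an admissible $L$ with continuous part $L^c$, Itô's formula gives
$$\begin{aligned}F(x,y)=E_x\Big[&e^{-q(t\wedge\tau)}F(U_{t\wedge\tau},Y_{t\wedge\tau})-\int_0^{t\wedge\tau}e^{-qu}\mathcal GF(U_u,Y_u)du+\int_0^{t\wedge\tau}e^{-qu}DF(U_u,Y_u)dL^c_u\\&+\sum_{u\le t\wedge\tau}e^{-qu}\int_0^{L_u-L_{u-}}DF(U_u+v,Y_u+v)dv\Big].\end{aligned}\tag{4.1}$$

**Lemma 4.1** (Verification lemma). *Let $g,h\in C_b^2[0,\infty)$ be nonnegative, and suppose that*
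$$h'\ge0,\qquad g'+h\ge1,\qquad(\mathcal A-q)h\le0,\qquad(\mathcal A-q)g+\alpha h\le0.$$
*Then $C(x,y)\le g(x)+yh(x)$.*

**Proof.** The function $F(x,y)=g(x)+yh(x)$ satisfies $F\ge0$, $\mathcal GF\le0$ and $DF\ge1$. Let $t\to\infty$ in (4.1). $\square$

**Theorem 4.1.** *Let $X$ be any spectrally positive Lévy process with non-monotone paths and mean $\mu\in(0,\infty]$.*

(i) *If $\alpha\le q/R$, then $C(x,0)=V(x)=V_0(x)$ for all $x\ge0$. Starting without arrears, it is optimal to pay at rate $\alpha$ until ruin.*

(ii) *If $\alpha>q/R$, then $C(x,0)>V(x)$ for all $x>0$. The curve $\beta^*$ of (3.5) is finite, nondecreasing and $K$-Lipschitz, and the threshold strategy $L^{\beta^*}$ is optimal from every state $(x,y)$. Moreover,*
$$b^*<\hat b\le\beta^*(y)\le B(y),\tag{4.2}$$
*where $\hat b$ and $B(y)$ solve*
$$Z^{(q)}(\hat b)=\kappa Z^{(q)}(b^*),\qquad Z^{(q/2)}(B(y))=R\,(y+2\alpha/q).$$
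*If also $\mu<\infty$, then $\beta^*(y)\uparrow a^*$ as $y\to\infty$.*

**Theorem 4.2.** *For every $X$ as in Theorem 4.1 and all $\alpha,q,x>0$,*
$$V(x)\le C(x,0)\le2V(x)-\frac q\alpha V(x)^2.\tag{4.3}$$
*For fixed $\alpha$ and $q$, the pairs $\frac q\alpha\big(V(x),C(x,0)\big)$ obtained as $X$ and $x$ vary are dense in*
$$\{(v,w):0\le v\le1,\ v\le w\le2v-v^2\}.\tag{4.4}$$

**Corollary 4.1.** *For $x>0$ we have $C(x,0)<2V(x)$ and $C(x,0)-V(x)\le\alpha/(4q)$. Neither constant can be lowered over this class of models.*

**Corollary 4.2.** *Suppose that there are no initial arrears and that only part of the unused allowance is carried forward, for instance because arrears expire or are capped. Then the maximal value still satisfies the bounds (4.3), and it equals $V$ when $\alpha\le q/R$.*

The first corollary is read off from Theorem 4.2. The second holds because such a value lies between $V(x)$ and $C(x,0)$.

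**Proof of Theorem 4.1.** For (i), take $g=V_0$ and $h(x)=1-\kappa e^{-\theta x}$. Then $g'+h=1$, $(\mathcal A-q)g=-\alpha h$ and
$$(\mathcal A-q)h(x)=-q(1-\kappa^2e^{-\theta x}).$$
Since $\kappa\le1$, Lemma 4.1 applies and gives $C(x,0)\le V_0(x)\le V(x)$. Now use (2.4).

We prove (ii) in six steps.

*Step 1: the lower bound on $\beta^*$.* Let $0<x<\hat b$ and $0<l\le b^*$, so that $V(l)\ge l$. Put $\zeta=\inf\{t:X_t>\hat b\}$ under $P_x$, and let $L$ be admissible for $(x,y)$ with ruin time $\tau$.

A company starting from $(x+l,y+l)$ can copy $L$ and pay an extra $l$ at $\zeta$ if $\zeta<\tau$. Otherwise it holds the surplus $l$ at $\tau$, from which it obtains $V(l)$. Since $\tau\le T$ and $V(l)\ge l$,
$$l+G_l(x,y)\ge l\,E_x[e^{-q\zeta};\zeta<T]+V(l)\,E_x[e^{-qT};T<\zeta].$$
With $r=W^{(q)}(\hat b-x)/W^{(q)}(\hat b)$, the two expectations equal $Z^{(q)}(\hat b-x)-rZ^{(q)}(\hat b)$ and $r$. Divide by $l$, let $l\downarrow0$ and use $V'(0)=Z^{(q)}(\hat b)$. This gives
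$$m(x,y)\ge Z^{(q)}(\hat b-x)-1>0.$$
Thus $\beta^*\ge\hat b$, and $\hat b>b^*$ because $\kappa>1$.

*Step 2: the upper bound on $\beta^*$.* Since $\alpha R>q$, Lemma 4.1 applies to $h(x)=1-e^{-Rx}$ and $g=\alpha h/q$. It gives
$$C(x,y)\le(y+\alpha/q)(1-e^{-Rx}).\tag{4.5}$$
Fix $l>0$, put $B=B(y+l)$, and let $a\ge B$. The function $(\mathcal A-q/2)Z^{(q/2)}(B-\cdot)$ equals $0$ below $B$ and $-q/2$ above $B$. So
$$Q_t=e^{-q(t\wedge T)/2}Z^{(q/2)}(B-X_{t\wedge T})$$
is a bounded $P_a$-supermartingale with $Q_0=1$. For $t\le T$ we have $e^{-qt}\le Q_t$. By (4.5), the last term in (3.4) is at most
$$e^{-qT}(y+l+\alpha T+\alpha/q)Rl'\le e^{-qT/2}(y+l+2\alpha/q)Rl'=l'Q_T.$$
The bracket in (3.4) is therefore at most $\int_0^lQ_{\zeta_u\wedge T}\,du$, where $\zeta_u=\inf\{t:L_t\ge u\}$. By optional stopping its expectation is at most $l$. Hence $G_l(a,y)=0$, and so $m(a,y)=0$. Letting $l\downarrow0$ proves (4.2). In view of (3.7), Theorem 3.1 now applies to $\beta^*$.

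*Step 3: the cost of waiting.* Extend $C$ by zero to $x<0$, and put
$$\rho_t(x,y)=t^{-1}\big[C(x,y)-e^{-qt}E_xC(X_t,y+\alpha t)\big].$$
We claim that $\rho_t$ is bounded above, uniformly for $t\le1$ and $(x,y)$ in a compact subset of $(0,\infty)^2$, and that
$$\limsup_{t\downarrow0}\rho_t(x,y)\le qy\,\mathbf 1_{\{x\ge\beta^*(y)\}},\qquad x,y>0.\tag{4.6}$$

Choose $x_0\in(0,b^*]$ with $x\ge2x_0$ on the compact set, and put $\eta=\frac12\min\{x_0,V(x_0)-x_0\}>0$. Let $\Omega_t$ be the event that $X_v\ge X_u-\eta$ for all $u\le v\le t$. A fall of $\eta/2$ within time $t$ has probability $O(t)$. As there are no negative jumps, a fall of $\eta$ requires two such falls in succession. The strong Markov property gives $P(\Omega_t^c)=O(t^2)$.

For an admissible $L$, put
$$\Gamma=L_t+C(U_t,Y_t)\mathbf 1_{\{t<\tau\}},\qquad H=C(X_t,y+\alpha t)-\Gamma.$$
We have $\Gamma\le y+\alpha t+\alpha/q$, and (3.2) gives $J(L)\le E_x[e^{-qt}\Gamma+qtL_t]$. Hence, uniformly in $L$ and on the compact set,
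$$J(L)-e^{-qt}E_xC(X_t,y+\alpha t)\le E_x[qtL_t-e^{-qt}H;\Omega_t]+O(t^2).\tag{4.7}$$
On $\{t<\tau\}$ we have $H=G_{L_t}(U_t,Y_t)\ge0$. On $\Omega_t\cap\{\tau\le t\}$ we have $L_t=X_\tau$, so $l=L_t-\eta$ satisfies $x_0\le l\le X_t\wedge(y+\alpha t)$. Then
$$C(X_t,y+\alpha t)\ge C(l,l)\ge l+V(x_0)-x_0\ge\Gamma+\eta,$$
that is, $H\ge\eta$. Thus $\rho_t(x,y)\le q(y+\alpha t)+O(t)$. This gives the uniform bound, and also (4.6) for $x\ge\beta^*(y)$.

If $x<\beta^*(y)$, choose $\delta\in(0,y)$ with $x+\delta<\beta^*(y-\delta)$, and put $m_0=m(x+\delta,y-\delta)>0$. By (3.6) and the monotonicity of $m$,
$$H\ge\min\{\eta,\ m_0(L_t\wedge\delta)\}\quad\text{on }\Omega_t\cap\{X_t\le x+\delta\}.$$
Since $L_t\le y+\alpha$, the integrand in (4.7) is nonpositive on this event for all small $t$, whatever $L$ is. The event $\{X_t>x+\delta\}$ contributes $o(t)$. This proves (4.6).

*Step 4: optimality.* Let $\varphi$ be a smooth probability density with compact support in $\{(a,s):0<s<1,\ Ks<a<1\}$, and put
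$$C_\varepsilon(x,y)=\iint C(x+\varepsilon a,y+\varepsilon s)\varphi(a,s)\,da\,ds.$$
If $x\ge\beta^*(y)$, then (3.7) places every point $(x+\varepsilon a,y+\varepsilon s)$ in this average strictly above the curve. So $DC_\varepsilon(x,y)=1$ there. For all $x,y\ge0$, Step 3 and Fatou's lemma give
$$-\mathcal GC_\varepsilon(x,y)=\lim_{t\downarrow0}\iint\rho_t(x+\varepsilon a,y+\varepsilon s)\varphi(a,s)\,da\,ds\le q(y+\varepsilon)\mathbf 1_{\{x+\varepsilon\ge\beta^*(y)\}}.$$

Apply (4.1) to $C_\varepsilon$ and $L^{\beta^*}$. By Theorem 3.1(i), the last two terms add up to the discounted dividends. At ruin, (3.1) gives $e^{-q\tau}C_\varepsilon(0,Y_\tau)\le C(\varepsilon,y+\varepsilon)$. Letting $t\to\infty$ and using (2.4), we obtain
$$C_\varepsilon(x,y)\le J(L^{\beta^*})+C(\varepsilon,y+\varepsilon)+E_x\int_0^\tau qe^{-qu}(Y_u+\varepsilon)\mathbf 1_{\{U_u+\varepsilon\ge\beta^*(Y_u)\}}du.$$
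As $\varepsilon\downarrow0$, the second term tends to zero. So does the third, by dominated convergence and Theorem 3.1(ii). Hence $C(x,y)\le J(L^{\beta^*})$.

*Step 5: strict inequality.* Run the optimal bounded-rate strategy from $(x,0)$ with $x>0$. Its arrears never decrease. With positive probability $U$ reaches $x\wedge(b^*/2)$ before ruin, and $Y>0$ at all later times. Since $V$ is positive at that level, dividends are still paid afterwards with positive probability.

So, for some $t$, the event $\{t<\tau,\ U_t>b^*,\ Y_t>0\}$ has positive probability. On this event, with $l=Y_t\wedge(U_t-b^*)$,
$$C(U_t,Y_t)\ge l+V(U_t-l)>V(U_t).$$
Since $C\ge V$ everywhere, (3.2) at time $t\wedge\tau$ gives $C(x,0)>V(x)$.

*Step 6: the limit of $\beta^*$.* Let $\mu<\infty$. The optimal barrier strategy, stopped once it has paid a total of $y$, is admissible. Therefore $C(x,y)\uparrow V_\infty(x)$ as $y\to\infty$. By Theorem 3.2,
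$$G_l(x,y)\uparrow V_\infty(x+l)-V_\infty(x)-l.$$
For $l>0$ this limit vanishes exactly when $x\ge a^*$. By (3.6), $\sup_y\beta^*(y)=a^*$. $\square$

**Proof of Theorem 4.2.** If $\kappa\le1$, then (4.3) follows from Theorem 4.1(i) and $V\le\alpha/q$. So let $\kappa>1$. Fix $x>0$ and put $\gamma=e^{\theta(b^*-x)}/\kappa$. By (2.1), $V'(z)\ge e^{\theta(b^*-z)}$. Integration over $(x,\infty)$ gives
$$\gamma\le1-qV(x)/\alpha.$$
It therefore suffices to prove that $C(x,0)\le(1+\gamma)V(x)$.

Let $e_q$ be an independent exponential time with rate $q$. Under $P_0$, put $\xi=-\inf_{t\le e_q}X_t$ and $M=X_{e_q}+\xi$. By the Wiener–Hopf factorization, $\xi$ and $M$ are independent, $\xi$ is exponential with rate $\Phi(q)$, and $M$ has the law of $\sup_{t\le e_q}X_t$. With $k=Ee^{-\theta M}$,
$$k\,Ee^{\theta\xi}=Ee^{-\theta X_{e_q}}=\frac q{q-\Psi(\theta)}=\frac1\kappa.\tag{4.8}$$
Define
$$h(z)=E\Big(1-\frac\gamma k\,e^{-\theta(z-b^*+M)}\Big)^+,\qquad p=h(b^*),\qquad g=\gamma V+pN.$$
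The function $h$ has the form of the perpetual put price of Mordecki (2002). It is bounded, Lipschitz and nondecreasing on $\mathbb R$. On $\{e_q>t\}$, the supremum of $X$ over $[0,e_q]$ is at least its supremum over $[t,e_q]$. Hence
$$h(z)\ge e^{-qt}E_zh(X_t),\qquad t\ge0.\tag{4.9}$$
Dropping the positive part gives, for $z\ge0$,
$$h(z)\ge1-\gamma e^{-\theta(z-b^*)}\ge1-\gamma V'(z)\ge1-g'(z).\tag{4.10}$$
Next, $h\le p+\gamma f$. For $z\le b^*$ this is monotonicity, and for $z>b^*$ it holds because the positive part is $1$-Lipschitz. Since $(\mathcal A-q)N=-\alpha$, equation (2.2) gives
$$(\mathcal A-q)g=-\alpha(\gamma f+p)\le-\alpha h.\tag{4.11}$$

Average $g$ and $h$ over shifts in $(0,\varepsilon)$ with a smooth kernel. This preserves (4.9)–(4.11), and for the smoothed function (4.9) yields $(\mathcal A-q)h\le0$. Apply Lemma 4.1 and let $\varepsilon\downarrow0$. We get
$$C(x,0)\le\gamma V(x)+pN(x).$$

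It remains to show that $pN(x)\le V(x)$. By (2.2), $V(x)=\alpha E_x\int_0^Te^{-qt}f(X_t)dt$. In terms of $\xi$ and $M$, this reads
$$V(x)=N(x)\,E\big[(1-e^{\theta(b^*-x)}e^{\theta\xi}e^{-\theta M})^+\,\big|\,\xi<x\big].$$
Apply Jensen's inequality in the variable $e^{\theta\xi}$, given $M$. By (4.8),
$$e^{\theta(b^*-x)}E[e^{\theta\xi}\mid\xi<x]\le e^{\theta(b^*-x)}Ee^{\theta\xi}=\gamma/k.$$
So $V(x)\ge N(x)E(1-\gamma e^{-\theta M}/k)^+=pN(x)$, and (4.3) is proved.

For the density statement, fix $x,\lambda>0$. Let $X^n$ have drift $-n^{-3}$ and gains of size $n^2$ at Poisson rate $\lambda$, and let $S$ be the time of the first gain. At most $x$ can be paid before $S$. So bounded-rate streams, and streams admissible for $(x,0)$, are bounded above respectively by
$$\alpha t-(\alpha(t\wedge S)-x)^+\qquad\text{and}\qquad\alpha t-(\alpha t-x)^+\mathbf 1_{\{t<S\}}.$$

Both bounds are pointwise limits of admissible streams as $n\to\infty$. Before $S$, pay at rate $\alpha$ up to a total of $x-1/n$. If $S\le n$, pay at rate $\alpha$ from $S$ until ruin, in the second case after clearing the arrears. For large $n$, ruin on $\{S\le n\}$ cannot occur before time $n^2/(2\alpha+2)$.

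Put $r_1=q/(\lambda+q)$ and $r_2=e^{-(\lambda+q)x/\alpha}$. Since $J(L)=EL_{e_q}$, dominated convergence shows that the values in the $n$th model satisfy
$$\frac q\alpha\big(V^n(x),C^n(x,0)\big)\longrightarrow(1-r_1r_2,\ 1-r_1^2r_2).$$
As $\lambda$ and $x$ vary, $(r_1,r_2)$ ranges over $(0,1)^2$. These limits then fill the set $\{(1-v)^2<1-w<1-v\}$, which is the interior of (4.4). $\square$

**Remark 4.1.** The function $l\mapsto C(x+l,y+l)$ need not be concave, even for Brownian motion. Let $q/R<\alpha<2q/R$ and replace $X_t$ by $X_{nt}$, which leaves $R$ unchanged. Consider the strategy that waits until time $n^{-1/2}$, then clears the arrears if it can and pays at rate $\alpha$. Its value tends to the right side of (4.5), and so does $C$. The second derivative of this limit in the direction $(1,1)$ is $Re^{-Rx}(2-R(y+\alpha/q))$, which is positive for small $y$.

**Remark 4.2.** Truncating the unconstrained policy, as in the convex fuel problems, corresponds to the constant curve $a^*$. The curve $\beta^*$ is in general not constant. Take drift $-c_0$ and gains of size $j$ at rate $\lambda$, with $\alpha\lambda>qc_0$. On $[0,j]$ the scale functions do not depend on $j$, and $R\uparrow\lambda/c_0$ as $j\to\infty$. So $\beta^*(0)$ stays bounded by (4.2), while $\beta^*(\infty)=a^*\to\infty$.

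**Remark 4.3.** The set (4.4) is also the region found by Hill (1983) when comparing a gambler with a prophet for independent rewards in $[0,1]$. Our proof does not use that result. For $\alpha\le q/R$, we have determined the optimal strategy only for a company that starts without arrears.
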